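# A Staircase Law for Approximating Lipschitz Functions with Nearly Binary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary activations make inference cheap, but they limit the approximation rate of a network of width $N$ to $1/N$. Smooth surrogates such as the Heavy-Tailed Activation Function (HTAF) have no such limit. We study how many non-binary activations are needed to pass from one regime to the other. We consider fully connected networks on $[0,1]^d$, $d\ge2$, of width $N$ and arbitrary depth, in which saturated HTAF activations are rounded to bits. On average over a uniform input, at most $\kappa$ activations remain non-binary. For every fixed $\kappa$, we prove that the worst-case $L_1$ error over Lipschitz functions has exact order $N^{-1-\lfloor\kappa/d\rfloor}$. Hölder smoothness $\beta>1$ improves the exponent by at most $4(\beta-1)/d$. For $\kappa<d$, a Kakeya-type estimate shows that every strongly convex $C^2$ target has error at least of order $1/N$, up to a power of $\log N$. This last bound extends to unrounded HTAF networks with bounded weights and a sufficiently saturated first layer.

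## 1 Introduction

A Heaviside neuron transmits a single bit, which saves memory and arithmetic at the cost of accuracy. Kong et al. [2] proved that a Deep Heaviside Network (DHN) with $n_1$ first-layer neurons approximates a continuous function $f$ with uniform error at least $(\sup f-\inf f)/(2n_1+2)$, at any depth.

Park et al. [1] recently introduced HTAF, a smooth activation that is replaced by the Heaviside function after training. They assess closeness to a binary network by the *binarity score*, the proportion of activations within $0.01$ of a bit. They also prove that HTAF networks approximate Hölder functions far better than DHNs do. They ask how one activation can show both behaviors, suggest that the architecture is responsible, and leave the question open.

In this paper, we quantify how far binarity and accuracy can be combined. The relevant quantity is the expected *number* of non-binary activations per input. We allow the set of non-binary neurons to depend on the input, and we constrain only its average size. A network may therefore use different real-valued measurements in different regions, and very many of them on rare inputs.

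Our contributions, all for uniform inputs on $[0,1]^d$ with $d\ge2$, are the following.

1. We determine the optimal rate over Lipschitz functions for every fixed budget of non-binary activations. Each group of $d$ gains one power of the width, and an incomplete group gains at most a constant factor.
2. We show that the budget needed for a given rate on any smoother Hölder class is the same, up to an additive constant depending on $d$ and the smoothness.
3. We prove that, with fewer than $d$ non-binary first-layer activations on average, the DHN rate cannot be improved by more than logarithmic factors for any strongly convex $C^2$ target. The threshold $d$ is sharp.
4. We apply these results to unrounded HTAF networks with bounded weights and to the regression architecture of [1].

## 2 Related works

### 2.1 Networks with binary and real-valued neurons

**Fixed real-valued neurons.** The closest work is [2], which adds skip connections or linear neurons to DHNs. It obtains nearly sharp Hölder rates when at least $d$ of them are present in every layer. Our upper bound adapts its idea of extracting digits while carrying the input forward. The lower bounds of [2] count pieces along a line or bound the VC dimension of the whole network. The first method does not detect the factor $d$, since one real number determines a point on a line. The second deteriorates as the depth grows. Šíma [3] studies the formal languages recognized by binary recurrent networks with a few analog neurons.

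**Mixed precision.** Keeping a few input-dependent activations in high precision is useful in practice [4], and signs alone often preserve classification accuracy [5]. We know of no earlier approximation lower bound under an average, input-dependent budget.

### 2.2 Methods for lower bounds

Level sets were used to prove width lower bounds in [6]. Combining bump functions with a VC bound is standard [7]. We apply the Karpinski–Macintyre bound [8, 9] only to the directions that the first few layers discard, which removes the dependence on depth. Our grid lemma is a form of Vitushkin's counting argument [10], combined with o-minimality [11, 12]. Our slab estimate iterates Córdoba's decomposition by angle [13] along nested affine subspaces.

## 3 Partially binarized networks and their expressivity

### 3.1 Notation

Let $d\ge2$, $Q=[0,1]^d$ and $[n]=\{1,\dots,n\}$. Let $X$ be uniform on $Q$, and put $\|f\|_1=\mathbb E|f(X)|$. We write $|A|$ for volume and $\mathcal H^\beta_d$ for the unit ball of the $\beta$-Hölder space on $Q$, as defined in [1]. The case $\beta=1$ is the Lipschitz class.

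With $\sigma(z)=1/(1+e^{-z})$, HTAF is
$$\phi(z)=\sigma(\alpha_1\tanh(\alpha_0z)),\qquad\alpha_0,\alpha_1>0.$$
For a cutoff $\tau\ge0$, define
$$\phi_\tau(z)=\begin{cases}\phi(z),&|z|<\tau,\\ \mathbb I(z\ge0),&|z|\ge\tau.\end{cases}$$

A *partially binarized network (PBN)* is a fully connected network with $L\ge1$ hidden layers, an affine output and no skip connections. Each neuron applies $\phi_\tau$ with its own cutoff. Zero cutoffs give a DHN, and large cutoffs give an ordinary HTAF network.

A neuron is *analog* at $x$ if its pre-activation satisfies $|z|<\tau$. Its *state* is $0$, $1$ or analog. Let $K(x)$ count all analog neurons at $x$, and let $K_1(x)$ count those among the $n_1$ first-layer neurons. If all cutoffs satisfy $\phi(\tau)=0.99$, the binarity score is $1-\mathbb EK(X)/(\text{number of neurons})$.

Let $\mathcal G(N,\kappa)$ consist of all PBNs with width at most $N$ and $\mathbb EK(X)\le\kappa$. Depth, weights, cutoffs, $\alpha_0$ and $\alpha_1$ are unrestricted. Define
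$$\mathcal E_\beta(N,\kappa)=\sup_{f\in\mathcal H_d^\beta}\ \inf_{g\in\mathcal G(N,\kappa)}\|f-g\|_1 .$$

### 3.2 Approximation under a budget of analog neurons

**Theorem 3.1.** *Let $\beta>0$, $\kappa\ge0$ and $s=1+\lfloor\kappa/d\rfloor$. There are $c,C>0$, depending only on $(d,\beta,\kappa)$, such that the following hold for all $N\ge1$.*

*(a) If $\beta\le1$, then $cN^{-\beta s}\le\mathcal E_\beta(N,\kappa)\le CN^{-\beta s}$.*

*(b) If $\beta>1$, then $cN^{-s-4(\beta-1)/d}\le\mathcal E_\beta(N,\kappa)\le CN^{-s}$.*

*The upper bounds hold in the uniform norm, with $K(x)\le\kappa$ at every input.*

Thus, for $\gamma\ge1$, the smallest budget giving error $O(N^{-\gamma})$ on the Lipschitz class is exactly $d\lceil\gamma-1\rceil$. On $\mathcal H^\beta_d$ with $\beta>1$ the same budget suffices, and at least $d(\gamma-1)-4(\beta-1)$ is necessary. No tuning of $\alpha_0$ and $\alpha_1$ changes this.

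The hard targets in Theorem 3.1 depend on $N$. We next show that the first step of the staircase persists for a fixed smooth target, under the following condition.

> **(T)** There are $a,b>0$ such that, on every line with unit direction $v$ and for every $\theta>0$, the points $x\in Q$ with $|\partial_vf(x)|\le\theta$ have total length at most $b\theta^a$.

Strongly convex $C^2$ functions satisfy (T) with $a=1$.

**Theorem 3.2.** *Let $f\in C^2(Q)$ satisfy (T), let $\eta>0$, and put $A=(2^{d-2}-1)/a$. There is $c=c(f,d,\eta)>0$ such that every PBN $g$ with $n_1\ge2$ and $\mathbb EK_1(X)\le d-\eta$ satisfies*
$$\|f-g\|_1\ge\frac{c}{n_1(\log n_1)^{A}}.$$
*The later layers may have any size and any number of analog neurons.*

Consequently, for every $\beta\ge1$,
$$\mathcal E_\beta(N,\kappa)=N^{-1+o(1)}\quad\text{if }\kappa<d,\qquad\mathcal E_\beta(N,d)=O(N^{-2}).$$

Counting dimensions does not prove Theorem 3.2. To first order, a scalar target is determined by one measurement in the direction of its gradient, and Example 4.2 shows that a network can exploit this. The obstruction is that a first-layer neuron is analog on a whole slab, and its direction is fixed across that slab.

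### 3.3 Applications

#### 3.3.1 HTAF networks without rounding

**Corollary 3.3.** *Let $f,\eta,A$ be as in Theorem 3.2. Let $g$ be an ordinary HTAF network with at most $L$ hidden layers, width at most $N$ and weights bounded by $B$, where $N\ge2$, $B\ge1$ and $\alpha_0,\alpha_1\ge2$. Denote its first-layer pre-activations by $z_j$, and put*
$$\tau=\frac{L+2}{2\alpha_0}\log(NB\alpha_0\alpha_1).$$
*If $\sum_j\mathbb P(|z_j(X)|<\tau)\le d-\eta$, then*
$$\|f-g\|_1\ge cN^{-1}(\log N)^{-A}-N^{-2},\qquad c=c(f,d,\eta)>0.$$

To compare an HTAF network with its binarization, Theorem C.1 of [1] assumes $\mathbb P(|z_j(X)|<\epsilon)\le C\epsilon$. If this holds at $\epsilon=\tau$ and $n_1C\tau\le d-\eta$, the smooth network already obeys the DHN lower bound, up to logarithms. This makes the dependence on architecture suggested in [1] explicit.

#### 3.3.2 Nonparametric regression

Theorem B.3 of [1] attains the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms. Its networks have width $O(M)$, depth $O(\log M)$ and $O(M\log M)$ nonzero parameters, where $M=n^{d/(2\beta+d)}$.

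**Proposition 3.4.** *Fix $\beta>d$ and $\eta>0$.*

*(a) Every estimator taking values in PBNs with $n_1=O(M)$ and $\mathbb E_XK_1(X)\le d-\eta$ has worst-case squared $L_2$ risk at least $n^{-2d/(2\beta+d)-o(1)}$ over $\mathcal H^\beta_d$.*

*(b) Every $f\in\mathcal H^\beta_d$ is approximated uniformly within $O(M^{-\beta/d})$ by a PBN with the above orders of width, depth and sparsity, and with $K(x)<2\beta$ for all $x$.*

For $\beta>d$, a budget below $d$ therefore rules out the minimax rate at this width. A budget of $2\beta$, independent of $n$, already gives the approximation error that the rate requires.

## 4 Examples

**Example 4.1 (the threshold is sharp).** Since $\phi$ is bounded and nonconstant, it is not concave. Hence $\phi''>0$ on some interval $[z_0,z_0+\delta]$. The function $f(x)=\sum_{i=1}^d\phi(z_0+\delta x_i)$ is strongly convex, and $d$ analog neurons represent it exactly. Its error is $N^{-1+o(1)}$ for every $\kappa<d$ and zero for $\kappa=d$.

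**Example 4.2 (a condition such as (T) is needed).** Let $d=2$ and $f(x)=x_1/(4+x_2)$, which is not a function of one linear form. For $j\in[q]$, put $t_j=(2j-1)/(8q)$ and take a first-layer neuron with cutoff $3/(4q)$ and pre-activation
$$z_j=x_1-t_j(4+x_2)=(f(x)-t_j)(4+x_2).$$
At every input at least one of these neurons is analog, and $\mathbb EK_1\le3/2$. Add $q$ Heaviside neurons that locate $x_2$ within $1/q$.

A second Heaviside layer copies these bits, identifies the analog neurons and locates their $z_j$ within $q^{-2}$. On each resulting bit pattern, $f=t_j+z_j/(4+x_2)$ varies by $O(q^{-2})$. A third layer with one indicator per pattern gives error $O(n_1^{-2})$, although $\mathbb EK<d$.

**Example 4.3 (analytic targets).** Let $f$ be analytic on a neighborhood of $Q$ and constant on no line segment there. By compactness, there are $p$ and $c>0$ with $\max_{j\in[p]}|\partial_v^jf(x)|\ge c$ for all $x\in Q$ and all unit $v$. Every chord of $Q$ then splits into boundedly many intervals, on each of which one of these derivatives has modulus at least $c/2$. If $|u^{(j)}|\ge1$ on an interval, then $\{|u|\le\theta\}$ has length at most $C_j\theta^{1/j}$ there [14]. Hence (T) holds with $a=1/p$.

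## 5 Conclusion

For Lipschitz targets, one power of the width costs exactly $d$ non-binary activations per input. For strongly convex targets, fewer than $d$ give at most a logarithmic gain over a DHN. Two gaps remain. We have not determined the exact exponent when $\beta>1$ and $\kappa\ge d$, and we do not know whether the logarithm in Theorem 3.2 is needed when $d\ge3$.

## References

[1] S. Park, C. Kim, K. Lee, S. Park, I. Kong and Y. Kim. A composite activation function for learning stable binary representations. arXiv:2605.11558, 2026.

[2] I. Kong, J. Chen, S. Langer and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

[3] J. Šíma. Analog neuron hierarchy. *Neural Networks* 128, 2020.

[4] T. Dettmers, M. Lewis, Y. Belkada and L. Zettlemoyer. LLM.int8(): 8-bit matrix multiplication for transformers at scale. *NeurIPS*, 2022.

[5] N. Göring, S. Zhang, R. Holtzman, Y. Nam and A. A. Louis. The sign code: the hidden binary nature of deep networks. arXiv:2610.23616, 2026.

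[6] J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

[7] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[8] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.

[9] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[10] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[11] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[12] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[13] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.

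[14] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

## Appendix A. Proofs

Constants may change from line to line. They depend only on the quantities fixed in the statement being proved.

### A.1 Proof of the upper bounds in Theorem 3.1

Let $q\ge2$ be an integer. As $\zeta\to0$, the map $t\mapsto(\phi(\zeta t)-1/2)/(\zeta\phi'(0))$ tends to the identity uniformly on bounded sets. We use it to carry the input, with $d$ analog neurons in each of the first $s-1$ layers. For small $\zeta$, every layer $\ell\le s$ then has affine access to a vector $\tilde x^{(\ell)}$ with $|\tilde x^{(\ell)}-x|_\infty\le q^{-s}$. All other neurons have cutoff zero, so $K(x)=d(s-1)\le\kappa$.

Put $\hat x^{(0)}=0$. Layer $\ell\le s$ copies all earlier bits and computes
$$\mathbb I\big(\tilde x_i^{(\ell)}-\hat x_i^{(\ell-1)}\ge tq^{-\ell}\big),\qquad i\in[d],\ t\in[q-1].$$
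If $t_i$ of the bits for coordinate $i$ equal one, put $\hat x_i^{(\ell)}=\hat x_i^{(\ell-1)}+t_iq^{-\ell}$. This is an affine function of the bits, and
$$-q^{-s}\le x_i-\hat x_i^{(\ell)}\le q^{-\ell}+q^{-s}.$$
The left inequality follows from the comparisons if $t_i>0$, and by induction if $t_i=0$. The right one follows from the comparisons if $t_i<q-1$, and by induction if $t_i=q-1$. Thus $\hat x=\hat x^{(s)}\in Q$ satisfies $|x-\hat x|_\infty\le2q^{-s}$.

The remaining layers copy these $O(q)$ bits and visit the possible values $y$ of $\hat x$ one at a time. One neuron tests whether $\hat x=y$, which is a conjunction of bits and their negations. If it fires, the next layer writes $f(y)+1$, to precision $q^{-s}$, into a register of $O(\log q)$ bits. This takes one disjunction per register bit. The output reads the register and subtracts $1$.

The width is $O(q)$ and the uniform error is $O(q^{-s\min(\beta,1)})$. Take $q\asymp N$, and use the zero network for bounded $N$. ∎

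### A.2 Proof of the lower bounds in Theorem 3.1

A family of sets is *definable* if it is given by one first-order formula in $+,\times,<,\exp$, with finitely many real parameters that vary over the family. We use two published results.

**Fact 1** ([11]; [12, Chapter 3]). The members of a definable family have a uniformly bounded number of connected components.

**Fact 2** ([9, Theorem 8.14]). Suppose a class of sets has $W$ real parameters, and membership is decided with at most $t$ arithmetic operations, comparisons and exponentials, at most $p$ of them exponentials. Then its VC dimension is at most
$$(W(p+1))^2+11W(p+1)\big(t+\log_2(9W(p+1))\big).$$

Call a set *mixed* for $D$ if it meets both $D$ and its complement.

**Lemma A.1.** *For every definable family of subsets of $\mathbb R^d$ there is a constant $C$ with the following property. If a cube is divided into $q^d$ equal closed cubes, then at most $Cq^{d-1}$ of them are mixed for any given member $D$.*

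*Proof.* By Fact 1, the sets $F\cap D$ and $F\setminus D$ have at most $C_0$ components, uniformly over $D$ and all affine subspaces $F$. Every mixed cube contains a minimal mixed closed face, of some dimension $j\ge1$.

Each grid line contains at most $4C_0$ mixed edges. If $j\ge2$, the relative boundary of the face is a connected finite union of unmixed closed faces. It therefore lies entirely in $D$ or entirely in the complement. The other set, restricted to the affine span of the face, has a component inside the relative interior of the face. So each $j$-dimensional grid subspace contains at most $2C_0$ minimal mixed $j$-faces.

There are $O(q^{d-1})$ grid subspaces of positive dimension, and each face belongs to at most $2^d$ cubes. ∎

Put $k=sd-1$, $\eta=1-\kappa/(sd)>0$ and $\epsilon=\eta/(8d)$.

**Step 1: a direction that the network discards.** Let $g\in\mathcal G(N,\kappa)$. Its *front* consists of the first $\min(L,s)$ hidden layers, together with the output if $L<s$. Let $U$ be the set of inputs at which the front has at most $k$ analog neurons. Markov's inequality gives $|U|\ge\eta$.

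For $x\in U$, freeze the states of the front at $x$: binary neurons keep their bits, and analog neurons always apply $\phi$. Define a smooth map $\Psi:\mathbb R^d\to\mathbb R^{d-1}$ as follows, padding with zeros where needed.

- If $L\ge s$, some layer of the front has at most $d-1$ analog neurons. Take the first such layer, and let $\Psi$ list their outputs in the frozen network.
- If $L<s$, let $\Psi$ be the output of the frozen network.

The map $\Psi$ depends on $x$ only through the states of the front. Among inputs with these states, $g$ is a function of $\Psi$.

Let $P(y)$ be the orthogonal projector onto $\ker D\Psi(y)$. Its trace is at least one. Let $\iota(x)$ be the smallest $i\in[d]$ with $P_{ii}(x)\ge1/d$, and put $\iota(x)=0$ outside $U$.

**Step 2: a target that varies in this direction.** The front, including its depth, cutoffs and $\alpha_0,\alpha_1$, is described by $W=O(N^2)$ parameters, and by $W=O(N)$ if $s=1$. To compute $\iota(x)$, run the front together with its input derivatives, and stop if more than $k$ analog neurons appear. Then obtain $P$ by Gram–Schmidt without normalization. This takes $O(W)$ operations and at most $2k$ exponentials. By Fact 2, the sets $\{(x,i)\in Q\times[d]:\iota(x)=i\}$ have VC dimension $O(W^2)$. Since $d\ge2$, this is at most
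$$V=C\min(N^4,N^{sd}).$$

Let $J=\lceil C_1N^s\rceil$ if $\beta\le1$, and $J=\lceil C_1N^{\min(s,4/d)}\rceil$ if $\beta>1$. Divide $Q$ into $M=J^d$ cells $x_\nu+[0,r)^d$, where $r=1/J$. Give the cells independent uniform labels $\xi_\nu\in[d]$, and let $\xi(x)$ be the label of the cell containing $x$.

Fix $y\in[0,r)^d$. By Sauer's lemma, the vector $(\iota(x_\nu+y))_\nu$ takes at most $(edM/V)^V$ values as $g$ varies. For each value,
$$\frac1M\sum_\nu\Big[\frac1d\,\mathbb I\big(\iota(x_\nu+y)\ne0\big)-\mathbb I\big(\iota(x_\nu+y)=\xi_\nu\big)\Big]$$
is an average of independent centered variables, each with range at most one. By Hoeffding's lemma, the expected maximum over $g$ is at most $\sqrt{V\log(edM/V)/(2M)}$. This is at most $\eta/(2d)$ when $C_1$ is large. Averaging over $y$, we find one labeling such that
$$|\{x:\iota(x)=\xi(x)\}|\ge\frac{|U|}{d}-\frac{\eta}{2d}\ge4\epsilon\qquad\text{for all }g\in\mathcal G(N,\kappa).\tag{1}$$

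Fix a smooth function $\chi$, supported in $(0,1)^d$ and equal to one on a concentric cube of volume $1-\epsilon$. Define
$$f(x_\nu+ru)=c_0r^\beta u_{\xi_\nu}\chi(u),\qquad u\in[0,1]^d.$$
The bumps have disjoint supports, so $f\in\mathcal H^\beta_d$ for a small $c_0$ independent of $r$. On the concentric *core* of cell $\nu$, $f$ is affine with gradient $c_0r^{\beta-1}e_{\xi_\nu}$.

**Step 3: cubes on which the network is regular.** Let $\mathcal C$ be the family of functions computed by circuits with at most $k$ HTAF gates. Here each gate, and the output, receives an affine combination of the input and earlier gates. With the weights and $\alpha_0,\alpha_1$ as parameters, $\mathcal C$ is definable and does not depend on $N$.

Fix $g$ and let $q=C_2N$, with $C_2$ a large integer. Starting from $Q$, perform $s$ rounds, in each of which every retained cube is divided into $q^d$ cubes. Before round $\ell\le\min(L,s)$, the earlier layers have constant states on each retained cube, with at most $k$ analog neurons. Each pre-activation of layer $\ell$ therefore agrees on that cube with some $u\in\mathcal C$. Its state is determined by the sets $\{u\ge\tau\}$ and $\{|u|<\tau\}$.

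Discard the subcubes that are mixed for one of these at most $2N$ sets. By Lemma A.1, this removes volume at most $CN/q\le\epsilon/(2s)$. Also discard those on which the first $\ell$ layers have more than $k$ analog neurons, since they do not meet $U$. In rounds $\ell>L$, discard nothing.

Each remaining cube lies in $U$ and has a single map $\Psi$, with coordinates in $\mathcal C$. Divide it once more into $q_0^d$ cubes, of side $h=q^{-s}/q_0$. Discard those that are mixed for one of the sets
$$\{\operatorname{rank}D\Psi=\rho\},\qquad\{P_{ii}\ge1/d\},\qquad\{\partial_jP_{li}\text{ exists and }\pm\partial_jP_{li}>3/h\}.$$
There are boundedly many such sets. They come from fixed definable families, in which $h$ is a parameter. For a large constant $q_0$, the lost volume is at most $\epsilon/2$, and $2dh/r\le\epsilon$ because $r\ge cN^{-s}$. Note that $h\asymp N^{-s}$.

On each final cube, $\iota$ and the rank are constant, so $P$ is smooth in the interior. Since $|P_{li}|\le1$, the inequality $\pm\partial_jP_{li}>3/h$ cannot hold throughout the cube. As the cube is unmixed, it holds nowhere, and so
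$$|\partial_jP_{li}|\le3/h.\tag{2}$$

The final cubes cover $U$ up to volume $\epsilon$. Those not contained in a core have total volume at most $\epsilon+2dh/r\le2\epsilon$. By (1), the final cubes that lie in a core and satisfy $\iota=\xi$ have total volume at least $\epsilon$.

**Step 4: the error on one cube.** Let $R$ be such a cube, with label $i$, and put $v=Pe_i$. Then $|v|\le1$, $v_i\ge1/d$ and $D\Psi\,v=0$. By (2), $|\operatorname{div}v|\le3d/h$.

Let $R_0$ be the concentric open cube of side $h/2$, and let $\Phi$ be the flow of $v$ for time $h/4$. It maps $R_0$ injectively into $R$, with Jacobian at least $e^{-d}$. It preserves $\Psi$, and hence $g$, while it increases $f$ by at least $c_0r^{\beta-1}h/(4d)$. Therefore
$$\frac{c_0r^{\beta-1}h}{4d}|R_0|\le\int_{R_0}\big(|f-g|+|f-g|\circ\Phi\big)\le(1+e^d)\int_R|f-g|.$$
Summing over these cubes gives $\|f-g\|_1\ge cr^{\beta-1}N^{-s}$. Finally, $r\asymp N^{-s}$ if $\beta\le1$, and $r\ge cN^{-4/d}$ if $\beta>1$. ∎

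### A.3 Proof of Theorem 3.2

A *slab* in an affine subspace $F$ is the open region between two parallel hyperplanes of $F$. A vector is *parallel* to the slab if it is parallel to these hyperplanes. Put $\omega(S)=\min(1,\operatorname{width}S)$.

Fix $\theta\in(0,1]$ and $\delta\in(0,1/2]$. Put
$$\Lambda=\log_2(1/\delta),\qquad\gamma_j=\Lambda(\theta^a/\Lambda)^{2^{2-j}}\quad(j\ge2).$$
Then $\gamma_2=\theta^a$, the sequence is nondecreasing, and $\gamma_j^2=\Lambda\gamma_{j-1}$.

Let $\mathcal S$ be a finite list of slabs in a $j$-dimensional affine subspace $F$. Call $x\in F\cap Q$ *tangent* if both of the following hold:

- $x$ lies in at most $j-1$ slabs;
- $|\partial_vf(x)|\le\theta$ for every unit $v$ parallel to $F$ and to all slabs containing $x$.

**Lemma A.2.** *Assume (T) and $2\le j\le d$. If all slabs have width at least $\delta$ and $\Omega=\sum_{S\in\mathcal S}\omega(S)$, then the set $Z$ of tangent points satisfies*
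$$\operatorname{vol}_j(Z)\le C(d,b)\,(1+\Omega)\,\gamma_j.$$

*Proof.* By (T) and Fubini's theorem, the tangent points lying in no slab have volume at most $C\theta^a\le C\gamma_j$. For each slab $S$, consider the hyperplanes of $F$ that lie in $S$ and meet $Q$. Their offsets range over an interval of length at most $\sqrt d\,\omega(S)$.

If $j=2$, a tangent point of $S$ lies in no other slab. By (T), each line in $S$ meets $Z$ in length at most $b\theta^a$. Integrating over offsets and summing over $S$ proves this case.

Let $j\ge3$ and argue by induction. We may assume $\gamma_j\le1$. Call $S$ *heavy* if $\operatorname{vol}_j(S\cap Z)\ge\gamma_j\omega(S)$, and *light* otherwise. The light slabs cover a part of $Z$ of volume at most $\gamma_j\Omega$.

For a hyperplane $\Pi$ of $F$, let $\mathcal S_\Pi$ list the traces $S\cap\Pi$ of the heavy slabs that meet $\Pi\cap Q$ and are not parallel to $\Pi$. We claim that, for every $\Pi$,
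$$\sum_{S'\in\mathcal S_\Pi}\omega(S')\le C\Lambda/\gamma_j.\tag{3}$$

Let $\varphi\in(0,\pi/2]$ be the angle between such a slab $S$ and $\Pi$. Put $\rho(S)=\max(\omega(S),\sin\varphi)\in[\delta,1]$. The trace has width $\operatorname{width}(S)/\sin\varphi\ge\delta$, and so
$$\omega(S\cap\Pi)\le\omega(S)/\rho(S).$$
Choose unit normals with $|n_S-n_\Pi|\le\sqrt2\sin\varphi$, and a point $y\in S\cap\Pi\cap Q$. Every $x\in S\cap Q$ satisfies
$$|\langle n_\Pi,x-y\rangle|\le\sqrt d\,\omega(S)+\sqrt{2d}\,\sin\varphi\le3\sqrt d\,\rho(S).$$

Now sum over the slabs with $\rho/2<\rho(S)\le\rho$. Inside $Q$, they all lie within $3\sqrt d\,\rho$ of $\Pi$. They are heavy, and each point of $Z$ belongs to at most $j-1$ of them. Hence
$$\gamma_j\sum\omega(S)\le\sum\operatorname{vol}_j(S\cap Z)\le C\rho.$$
Their traces therefore contribute at most $C/\gamma_j$ to (3). There are at most $2\Lambda$ dyadic values of $\rho$, which proves (3).

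Suppose $x\in Z$ lies in a heavy slab $S$ and in no light slab. Let $\Pi$ be the hyperplane through $x$ parallel to $S$. Then $x$ lies in at most $j-2$ members of $\mathcal S_\Pi$. A direction in $\Pi$ parallel to these members is parallel to every slab of $\mathcal S$ containing $x$. So $x$ is tangent for $(\Pi,\mathcal S_\Pi)$.

By induction and (3), such points of $\Pi$ have $(j-1)$-dimensional volume at most
$$C(1+\Lambda/\gamma_j)\gamma_{j-1}\le C\gamma_j.$$
Integrating over offsets and summing over $S$ completes the proof. ∎

We now prove the theorem. By adding idle Heaviside neurons, we may assume that $n_1$ is large. Let $z_j$ and $\tau_j$ be the first-layer pre-activations and cutoffs. Put $\epsilon=\eta/(4d)$ and $\lambda=\epsilon/(4d)$. The set $U=\{K_1\le d-1\}$ has volume at least $4\epsilon$.

Divide $Q$ into $q^d$ closed cubes, where $q=C_3n_1$ for a large integer $C_3$. Discard those that meet a hyperplane $\{z_j=\pm\tau_j\}$ with $z_j$ nonconstant, and those not contained in $[\lambda,1-\lambda]^d$. This removes volume at most $2\epsilon$. The first-layer states are constant on each remaining cube. Retain those in $U$, which have total volume at least $2\epsilon$.

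Let $\mathcal S$ list the slabs $\{|z_j|<\tau_j\}$, with $z_j$ nonconstant, that contain a retained cube. Each has width at least $1/q$. Each also contains the center of a ball of radius $\lambda$ in $Q$, so $\omega(S)\le C|S\cap Q|$. Hence $\Omega\le C\,\mathbb EK_1\le Cd$.

Apply Lemma A.2 with $F=\mathbb R^d$, $\delta=1/q$ and $\theta^a=c_1\Lambda^{1-2^{d-2}}$. Then $\gamma_d=c_1^{2^{2-d}}$, so $|Z|\le\epsilon$ for small $c_1$. The retained cubes that contain a non-tangent point thus have total volume at least $\epsilon$.

Let $R$ be such a cube. There are $x\in R$ and a unit vector $v$, parallel to all slabs containing $R$, with $\partial_vf(x)>\theta$. Within $R$, all first-layer outputs are constant along $v$, and so is $g$. Since $f\in C^2$ and $1/q=o(\theta)$, we have $\partial_vf\ge\theta/2$ on $R$.

Let $D$ be the inscribed ball of $R$. Let $y\mapsto y^*$ be the reflection in the hyperplane through its center orthogonal to $v$. Since $g(y^*)=g(y)$ on $D$,
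$$\int_R|f-g|\ge\frac12\int_D|f(y)-f(y^*)|\,dy\ge\frac{c\theta}{q}|R|.$$
Summing gives $\|f-g\|_1\ge c\theta/q$, which is the stated bound. ∎

### A.4 Proof of Corollary 3.3

Replace each first-layer output by $\sigma(\alpha_1)$ when $z_j\ge\tau$, and by $\sigma(-\alpha_1)$ when $z_j\le-\tau$. The proof in A.3 applies to the resulting function $\tilde g$, because it does not use the values of the saturated outputs. Thus $\|f-\tilde g\|_1\ge cN^{-1}(\log N)^{-A}$.

Each replacement changes an output by at most $\frac{\alpha_1}{4}(1-\tanh(\alpha_0\tau))\le\alpha_1e^{-2\alpha_0\tau}$. In the maximum norm, each later affine map is $NB$-Lipschitz, and $\phi$ is $\alpha_0\alpha_1$-Lipschitz. Hence
$$\|g-\tilde g\|_\infty\le(NB\alpha_0\alpha_1)^Le^{-2\alpha_0\tau}\le N^{-2}.$$
The triangle inequality gives the result. ∎

### A.5 Proof of Proposition 3.4

**Proof of (a).** Apply Theorem 3.2 to a small multiple of $|x|^2$, which lies in $\mathcal H^\beta_d$, and use $\|\cdot\|_2\ge\|\cdot\|_1$. ∎

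**Proof of (b).** Use the first $s=\lceil2\beta/d\rceil$ layers of A.1, with $q$ a power of two of order $\sqrt M$. They have $O(M)$ parameters and $d(s-1)<2\beta$ analog neurons. They give $|f(x)-f(\hat x)|=O(M^{-\beta/d})$.

Append three Heaviside layers, copying bits where needed.

1. The first computes the $O(\log M)$ binary digits of $\hat x$. Each digit is an affine function of the comparison bits, because those bits are monotone in $t$.
2. The second indicates which of $O(M)$ dyadic cubes of side $\asymp M^{-1/d}$ contains $\hat x$. Each indicator is a conjunction of $O(\log M)$ digits or their negations.
3. The third outputs the Taylor coefficients of $f$ of order less than $\beta$ at the corner of that cube, rounded to $O(\log M)$ bits. Each bit is a disjunction of indicators.

These layers have $O(M\log M)$ nonzero parameters. Evaluating the Taylor polynomial at $\hat x$ takes a bounded number of additions and multiplications of $O(\log M)$-bit numbers. Schoolbook circuits do this with depth $O(\log M)$ and polylogarithmic size, and their gates can be taken to be Heaviside neurons. The affine output reads the result. By Taylor's theorem, the total error is $O(M^{-\beta/d})$. ∎
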